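# A short convergence proof for the quasi-Newton LP-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Martínez and Fernández for the Linear-Programming-Newton method with least change secant updates. The setting is a constrained system of equations with a locally Lipschitz Jacobian and a local error bound with constant $\ell$. The proof consists in showing that one explicit function of the iterate and the matrix never increases. Like the original proof, it needs the mean Jacobians between feasible points to be admissible matrices for the update. This is automatic for convex constraint sets and for Broyden's update, and an example shows that the theorem is false without it. The range of the method's parameter grows from $\kappa\le 1/(4\ell)$ to $\kappa<1/\ell$, with Q-linear convergence of the iterates available for $\kappa<1/(2\ell)$.

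**Keywords:** constrained equations; nonisolated solutions; secant update; error bound; Lyapunov function.

**AMS Subject Classification:** 90C30; 65K05

## 1. Introduction

The purpose of this note is to simplify the local analysis of a quasi-Newton method for the problem

$$F(z)=0,\qquad z\in\Omega. \tag{1}$$

Here $\Omega\subseteq\mathbb R^n$ is nonempty and closed, and $F:\mathbb R^n\to\mathbb R^m$ is differentiable with a locally Lipschitz derivative. Solutions need not be isolated. The method, due to Martínez and Fernández [6], replaces the Jacobian in a variant of the LP-Newton method [4] by a secant approximation.

**Algorithm 1**

*Step 0:* fix $\kappa>0$, a point $z^0\in\Omega$ and a matrix $M_0\in\mathbb R^{m\times n}$. Let $k=0$.

*Step 1:* take any solution $(d^k,\gamma_k)$ of problem (2) below with $(w,M)=(z^k,M_k)$, and put $z^{k+1}=z^k+d^k$.

*Step 2:* let $M_{k+1}$ solve problem (3) below with $(w,z,M)=(z^k,z^{k+1},M_k)$.

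*Step 3:* increase $k$ by one and return to Step 1.

We omit the stopping test, since all steps taken from a solution of (1) are zero.

The main result of [6] is its Theorem 2.5. It assumes an error bound with constant $\ell$ near a solution $z^*$, a parameter $\kappa\le1/(4\ell)$, and a starting pair close to $(z^*,F'(z^*))$. It asserts that $\{z^k\}$ converges to a solution $\bar z$ and that the distance from $M_k$ to $F'(\bar z)$ has a limit. Corollary 2.6 there adds linear rates. A later paper [7] treats a superlinearly convergent variant, which we do not consider.

The proof in [6] compares $M_k$ with the Jacobian at a solution nearest to $z^k$. It uses three preparatory estimates, three successive pairs of radii, an induction that sums the past errors in both sequences, and a separate argument with upper and lower limits for the matrices.

We compare $M_k$ with $F'(z^k)$ instead, and show that the sum

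$$\text{matrix error}\;+\;\text{distance to } z^*\;+\;\text{distance to the solution set},$$

with suitable weights, does not increase. A single bound on this sum keeps the iterates in the region where the hypotheses hold and controls every linearization error. Its monotonicity also gives the assertion about the matrices.

One hypothesis has to be made explicit. The proofs of Proposition 2.4 and Corollary 2.6 in [6] use that the mean of $F'$ along a step is feasible for the update problem. This follows from the hypotheses of [6] when $\Omega$ is convex or the update is Broyden's, but not in general. We state it as Assumption 2. Example 3.1 shows that the theorem fails if it is dropped.

The individual estimates have known origins. Testing the subproblem with the step to a nearest solution is the standard device under an error bound [4, 10], and is used in [6]. Viewing the update as a projection belongs to the least change theory [3], and bounded deterioration to [1, 2]. In particular, measuring the deterioration against the Jacobian at the current iterate goes back to Dennis [2]. Weighted sums of a matrix error and an error in the iterate appear in analyses of greedy quasi-Newton methods at nonsingular solutions [9, 11]. Secant methods for unconstrained underdetermined systems are studied in [5, 8]. Our contribution is to combine these estimates in one monotone quantity for Algorithm 1. No result of these papers is assumed below.

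We end with the notation. The symbol $\|\cdot\|$ stands for arbitrary norms on $\mathbb R^n$ and $\mathbb R^m$, and $\|\cdot\|_\star$ for a norm on $\mathbb R^{m\times n}$ that comes from an inner product. We fix $\beta>0$ with $\|Md\|\le\beta\|M\|_\star\|d\|$ for all $M$ and $d$. Closed balls of vectors and of matrices are written $\mathcal B_r(z)$ and $\mathcal B^\star_r(M)$.

## 2. Local convergence

Given $w\in\Omega$ and $M\in\mathbb R^{m\times n}$, the step is computed from

$$\underset{d,\gamma}{\text{minimize}}\ \ \gamma\quad\text{subject to}\quad \|F(w)+Md\|\le\kappa\gamma,\quad \|d\|\le\gamma,\quad w+d\in\Omega. \tag{2}$$

A solution exists, because the feasible points with $\gamma\le\|F(w)\|/\kappa$ form a compact set containing $(0,\|F(w)\|/\kappa)$.

Let $\mathcal X\subseteq\mathbb R^{m\times n}$ be closed and convex, with $F'(\Omega)\subseteq\mathcal X$. The matrix is updated by solving

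$$\underset{N}{\text{minimize}}\ \ \|N-M\|_\star^2\quad\text{subject to}\quad N(z-w)=F(z)-F(w),\quad N\in\mathcal X. \tag{3}$$

If (3) is feasible, its unique solution $M_+$ is the projection of $M$ onto a closed convex set. Hence every feasible $N$ satisfies

$$\|M_+-N\|_\star^2+\|M_+-M\|_\star^2\le\|M-N\|_\star^2. \tag{4}$$

The secant equation in (3) is always satisfied by the *mean Jacobian*

$$J(w,z)=\int_0^1F'\big(w+t(z-w)\big)\,dt .$$

Let $Z$ be the solution set of (1), which is closed. Fix $z^*\in Z$ and a ball $\mathcal B=\mathcal B_{\varepsilon_0}(z^*)$ with $\varepsilon_0>0$.

**Assumption 1.** There is $\ell>0$ such that $\operatorname{dist}(w,Z)\le\ell\|F(w)\|$ for all $w\in\mathcal B\cap\Omega$.

**Assumption 2.** $J(w,z)\in\mathcal X$ for all $w,z\in\mathcal B\cap\Omega$.

Assumption 2 holds whenever $F'$ maps the convex hull of $\mathcal B\cap\Omega$ into $\mathcal X$. This covers every convex $\Omega$. It also covers every closed $\Omega$ when $\mathcal X=\mathbb R^{m\times n}$ (Broyden's update), or when $F$ is a gradient and $\mathcal X$ consists of the symmetric matrices (the PSB update). As in [6], it will be used only for pairs of consecutive iterates.

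Let $L>0$ be a Lipschitz constant of $F'$ on $\mathcal B$ with respect to $\|\cdot\|_\star$. Integration along the segment gives, for $w,z\in\mathcal B$,

$$\|J(w,z)-F'(w)\|_\star\le\tfrac L2\|z-w\|,\qquad \|J(w,z)-F'(z)\|_\star\le\tfrac L2\|z-w\|. \tag{5}$$

For $q$ with $\kappa\ell<q<1$, define

$$V(w,M)=\|M-F'(w)\|_\star+L\|w-z^*\|+\frac{2L}{1-q}\operatorname{dist}(w,Z),$$

and put $\theta=\min\{\kappa,\ q/\ell-\kappa\}$ and $\rho=\min\{L\varepsilon_0,\ \theta/\beta\}$. Both numbers are positive.

**Lemma 2.1.** *Let Assumptions 1 and 2 hold and let $\kappa\ell<q<1$. Suppose that $w\in\Omega$ and $V(w,M)\le\rho$. Let $(\bar d,\bar\gamma)$ solve (2) and put $z=w+\bar d$. Then (3) has a unique solution $M_+$, and*

$$\|\bar d\|\le\bar\gamma\le\operatorname{dist}(w,Z),\qquad \operatorname{dist}(z,Z)\le q\operatorname{dist}(w,Z),\qquad V(z,M_+)\le V(w,M).$$

*Proof.* Write $\delta=\operatorname{dist}(w,Z)$ and consider any $d$ with $\|d\|\le\delta$. Both $w$ and $w+d$ lie in $\mathcal B$, because $L(\|w-z^*\|+\delta)\le V(w,M)\le L\varepsilon_0$. By (5), $\|J(w,w+d)-M\|_\star\le V(w,M)\le\theta/\beta$. Therefore

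$$\|F(w+d)-F(w)-Md\|=\|(J(w,w+d)-M)d\|\le\theta\delta. \tag{6}$$

Choose $d$ with $w+d\in Z$ and $\|d\|=\delta$. Since $\theta\le\kappa$, (6) shows that $(d,\delta)$ is feasible for (2), so $\|\bar d\|\le\bar\gamma\le\delta$. Thus $z\in\mathcal B\cap\Omega$, and (6) applies to $\bar d$ as well. By Assumption 1,

$$\operatorname{dist}(z,Z)\le\ell\|F(z)\|\le\ell(\kappa\bar\gamma+\theta\delta)\le q\delta .$$

By Assumption 2, $N=J(w,z)$ is feasible for (3). So $M_+$ exists, and (4) and (5) give

$$\|M_+-F'(z)\|_\star\le\|M_+-N\|_\star+\tfrac L2\delta\le\|M-N\|_\star+\tfrac L2\delta\le\|M-F'(w)\|_\star+L\delta .$$

In passing from $(w,M)$ to $(z,M_+)$, each of the first two terms of $V$ therefore grows by at most $L\delta$, while the third drops by at least $2L\delta$. ∎

**Theorem 2.2.** *Let Assumptions 1 and 2 hold, let $0<\kappa<1/\ell$, and fix $q\in(\kappa\ell,1)$. There are $\varepsilon,\eta>0$ such that, for all*

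$$z^0\in\mathcal B_\varepsilon(z^*)\cap\Omega,\qquad M_0\in\mathcal B^\star_\eta(F'(z^*)),$$

*Algorithm 1 is well defined and every run of it has the following properties.*

*(i) The sequence $\{z^k\}$ converges to a point $\bar z\in Z$, and for all $k\ge0$*

$$\operatorname{dist}(z^{k+1},Z)\le q\operatorname{dist}(z^k,Z),\qquad \|z^k-\bar z\|\le\frac{\operatorname{dist}(z^k,Z)}{1-q}.$$

*(ii) The sequence $\{\|M_k-F'(\bar z)\|_\star\}$ has a finite limit.*

*Proof.* The function $V$ is continuous and vanishes at $(z^*,F'(z^*))$. So we can choose $\varepsilon$ and $\eta$ that force $V(z^0,M_0)\le\rho$. Since $V$ does not increase, Lemma 2.1 then applies at every iteration. With $\delta_k=\operatorname{dist}(z^k,Z)$, it gives $\delta_{k+1}\le q\delta_k$ and

$$\sum_{j\ge k}\|d^j\|\le\sum_{j\ge k}\delta_j\le\frac{\delta_k}{1-q}.$$

Hence $\{z^k\}$ has a limit $\bar z$ with $\|z^k-\bar z\|\le\delta_k/(1-q)$. As $\delta_k\to0$ and $Z$ is closed, $\bar z\in Z$. This proves (i).

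The sequence $V(z^k,M_k)$ is nonnegative and nonincreasing, so it converges. Its last two terms converge by (i), hence so does its first term $\|M_k-F'(z^k)\|_\star$. Since $F'(z^k)\to F'(\bar z)$, (ii) follows. ∎

**Corollary 2.3.** *In the setting of Theorem 2.2,*

$$\|z^{k+1}-\bar z\|\le\frac{q}{1-q}\,\|z^k-\bar z\|\qquad\text{for all }k\ge0 .$$

*If $\kappa<1/(2\ell)$, any choice $q\in(\kappa\ell,\frac12)$ thus gives Q-linear convergence of $\{z^k\}$. If $\kappa\le1/(4\ell)$, the choice $q=\frac43\kappa\ell$ gives a factor of at most $2\kappa\ell\le\frac12$.*

*Proof.* By (i), $(1-q)\|z^{k+1}-\bar z\|\le\delta_{k+1}\le q\delta_k\le q\|z^k-\bar z\|$. In the last case $q\le\frac13$, so $q/(1-q)\le\frac32q=2\kappa\ell$. ∎

This completes the proof of Theorem 2.5 and Corollary 2.6 of [6], with Assumption 2 made explicit. The factor $2\kappa\ell$, obtained there asymptotically, holds here from the first iteration.

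*Remark 2.4.* The proof of Corollary 2.6 in [6] also yields the asymptotic factor $\kappa\ell$ for the distances. None of the statements above needs it, but the argument given there carries over. The matrices $N_k=J(z^k,z^{k+1})$ tend to $F'(\bar z)$, so (4) and (ii) give

$$\|M_{k+1}-M_k\|_\star^2\le\|M_k-N_k\|_\star^2-\|M_{k+1}-N_k\|_\star^2\to0 .$$

Since $F(z^{k+1})=F(z^k)+M_kd^k+(M_{k+1}-M_k)d^k$ and $\|d^k\|\le\gamma_k\le\delta_k$, we get $\delta_{k+1}\le\ell\,(\kappa+\beta\|M_{k+1}-M_k\|_\star)\,\delta_k$.

## 3. Examples

The two examples below concern the hypotheses and play no part in the proof. The first satisfies every stated hypothesis of [6, Theorem 2.5], and all its subproblems have unique solutions, yet the iterates do not approach $Z$. So Assumption 2 cannot be dropped.

**Example 3.1.** Give $\mathbb R^2$ the maximum norm, let $m=1$, and take

$$F(x,y)=x+(x-y)^2(7y-x),\qquad \mathcal X=\{(1,\tau)\mid\tau\in\mathbb R\}.$$

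For $s\in\{100^{-j}\mid j\ge1\}$ put $t_s=s+16s^3$, $a_s=(5s,s)$ and $b_s=(t_s,t_s)$. Let $\Omega$ be the closed set formed by these points and the origin.

The derivative $\partial F/\partial x=1+3(x-y)(5y-x)$ equals $1$ on $\Omega$, so $F'(\Omega)\subseteq\mathcal X$. Moreover $F(a_s)=5s+32s^3$ and $F(b_s)=t_s$. Hence $Z=\{0\}$, and Assumption 1 holds at $z^*=0$ with $\ell=1$.

Take $\kappa=\frac14$, $z^0=a_s$ and $M_0=F'(0)=(1,0)$. The point $z^1$ minimizes

$$\max\{4(x+32s^3),\ \|(x,y)-a_s\|\}$$

over $(x,y)\in\Omega$. At $b_s$ the value is $4s+192s^3<4.1s$. Every other point of $\Omega$ has $x\ge5s$ or $x\le s/20$, and so has value at least $4.95s$. Thus $z^1=b_s$.

For a matrix $(1,\tau)$, the secant equation now reduces to $16s^3\tau=-32s^3$. Thus $M_1=(1,-2)$, and $z^2$ minimizes

$$\max\{4|2t_s+x-2y|,\ \|(x,y)-b_s\|\}$$

over $\Omega$. At $b_s$ the value is $4t_s$. The first entry exceeds $4t_s$ at every point $(5u,u)$ with $u>0$, and at every point $(u,u)$ with $0\le u<t_s$. The remaining points of $\Omega$ are of the form $(u,u)$ with $u\ge100s$, and there the second entry exceeds $4t_s$.

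So $z^2=z^1$ and $M_2=M_1$, and the method stays at $b_s\notin Z$ forever. Since $s$ can be arbitrarily small, no choice of $\varepsilon$ and $\eta$ gives convergence to $Z$.

The second example shows that, for general closed sets $\Omega$, the threshold $1/\ell$ in Theorem 2.2 cannot be raised.

**Example 3.2.** Let $n=m=1$, $F(z)=z$, $\mathcal X=\mathbb R$ and $\kappa>1$. Choose $0<a<1-1/\kappa$ and set $\Omega=\{0\}\cup\{a^j\mid j\ge0\}$. Both assumptions hold at $z^*=0$, with $\ell=1$.

Start from $z^0=a^j$ and $M_0=1$. In (2), the zero step achieves $\gamma=z^0/\kappa$. Any other feasible step has length at least $(1-a)z^0>z^0/\kappa$. So neither the iterate nor the matrix ever changes, however large $j$ is.

## 4. Final remarks

Under Assumptions 1 and 2, the local convergence of Algorithm 1 reduces to one balance. An iteration from a point at distance $\delta$ from $Z$ adds at most $2L\delta$ to the first two terms of $V$, and removes at least as much from the third. The same lemma shows that every pair in the explicit set $\{(w,M)\mid w\in\Omega,\ V(w,M)\le\rho\}$ is a valid starting pair.

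We do not claim that the matrices $M_k$ themselves converge, and the borderline value $\kappa=1/\ell$ is not treated.

## References

[1] C.G. Broyden, J.E. Dennis, and J.J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl. 12 (1973), pp. 223–245.

[2] J.E. Dennis, *On the convergence of Broyden's method for nonlinear systems of equations*, Math. Comp. 25 (1971), pp. 559–567.

[3] J.E. Dennis and R.B. Schnabel, *Least change secant updates for quasi-Newton methods*, SIAM Rev. 21 (1979), pp. 443–459.

[4] F. Facchinei, A. Fischer, and M. Herrich, *An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions*, Math. Program. 146 (2014), pp. 1–36.

[5] J.M. Martínez, *Quasi-Newton methods for solving underdetermined nonlinear simultaneous equations*, J. Comput. Appl. Math. 34 (1991), pp. 171–190.

[6] M.A. Martínez and D. Fernández, *A quasi-Newton modified LP-Newton method*, Optim. Methods Softw., published online 2017. Statement numbers refer to the manuscript version, *A quasi-Newton modified Linear-Programming-Newton Method*.

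[7] M.A. Martínez and D. Fernández, *On the local and superlinear convergence of a secant modified Linear-Programming-Newton method*, J. Optim. Theory Appl. 180 (2019), pp. 993–1010.

[8] H.F. Walker and L.T. Watson, *Least-change secant update methods for underdetermined systems*, SIAM J. Numer. Anal. 27 (1990), pp. 1227–1262.

[9] A. Rodomanov and Yu. Nesterov, *Greedy quasi-Newton methods with explicit superlinear convergence*, SIAM J. Optim. 31 (2021), pp. 785–811.

[10] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg-Marquardt method*, in *Topics in Numerical Analysis*, Computing Supplementa 15, Springer, Vienna, 2001, pp. 239–249.

[11] H. Ye, D. Lin, and Z. Zhang, *Greedy and random Broyden's methods with explicit superlinear convergence rates in nonlinear equations*, arXiv:2110.08572 (2021).
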